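\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{notation}{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\pto}{\overset{p}{\longrightarrow}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of asymptotic normality for threshold estimators\\ of jump-diffusions with small noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

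\begin{document}
\maketitle

\begin{abstract}
Kobayashi and Shimizu introduced a threshold quasi-likelihood estimator for jump-diffusions with vanishing noise and diverging jump intensity. We give a short proof of its consistency and joint asymptotic normality. With probability tending to one the filter makes no error. The contrast then reduces to four linear functionals, which are handled by second moment bounds and limit theorems for independent variables. No regularity condition is added, and the restriction on the threshold exponent for positive jumps is removed. The original statement needs three corrections, concerning the scale of the threshold, identifiability and the information identity. Each is justified by a counterexample.
\end{abstract}

\noindent\textbf{MSC (2020).} 62F12, 62M05, 60J74.\\
\textbf{Keywords.} small noise, jump filter, quasi-likelihood, asymptotic normality, information identity.

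\section{Introduction}

Let $X$ be the solution of
\begin{equation}\label{eq:sde}
 dX_t=a(X_t,\mu_0)\,dt+\eps\, b(X_t,\sigma_0)\,dW_t+\eps\, c(X_{t-},\alpha_0)\,dZ_t,\qquad X_0=x_0\in\R .
\end{equation}
Here $W$ is a Wiener process, and $Z_t=\sum_{i\le N_t}V_i$ is an independent compound Poisson process with intensity $\lambda$, jump times $T_i$ and jump size density $f_{\alpha_0}$. The unknown $\theta_0=(\mu_0,\sigma_0,\alpha_0)$ lies in a product $\Theta_1\times\Theta_2\times\Theta_3$ of bounded open convex subsets of Euclidean spaces, whose closure is denoted by $\Theta$. The process is observed at $t_k=k/n$, $0\le k\le n$. As the noise vanishes, it approaches the solution $x_t$ of $dx_t=a(x_t,\mu_0)\,dt$ started at $x_0$.

For small diffusions without jumps, contrast estimators were studied by S{\o}rensen and Uchida \cite{SU} and by Gloter and S{\o}rensen \cite{GS}. Threshold quasi-likelihoods were developed for ergodic models by Shimizu and Yoshida \cite{SY} and by Ogihara and Yoshida \cite{OY}, and Shimizu \cite{Sh} used thresholds under small noise. Kobayashi and Shimizu \cite{KS} let $\lambda\to\infty$, which makes the jump parameter estimable. Their main theorem is the joint asymptotic normality of a threshold estimator at the rates $\eps^{-1}$, $\sqrt n$ and $\sqrt\lambda$. Bayes-type estimators for such models were later considered by Suzuki, Wakamatsu and Shimizu \cite{SWS}.

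The proof in \cite{KS}, the only one we know, has twenty lemmas and three more in an appendix. It estimates conditional probabilities of six events in each sampling interval, obtains uniformity in the parameter from the Morrey and Rellich--Kondrachov theorems, and ends with a martingale central limit theorem. We replace this machinery by three observations.
\begin{enumerate}[label=(\arabic*)]
\item By a union bound, all $n$ intervals are classified correctly at once, and every jump is observed with a small relative error. The filter then plays no further part.
\item The Gaussian part of the contrast is an exact combination of three random linear functionals on the Lipschitz functions of the state. One integration by parts bounds their norms. Functions depending on the estimator can then be substituted directly, so that this part needs neither a tightness argument nor a Hessian.
\item In the score, an $L^2$ isometry replaces $X_t$ by $x_t$. What remains is a pair of sums of independent variables, one built from $W$ and the other from $Z$.
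\end{enumerate}
Exact classification is Mancini's idea \cite[Theorem 3.1 of the arXiv version]{Ma}, proved there for a fixed process, and a form of it is present in \cite[Lemma 4.10]{KS}. The integration by parts is the one behind Koksma's inequality \cite[Chapter 2, Section 5]{KN}. Treating the drift before the diffusion parameter follows \cite{SU}. The model, the contrast and the asymptotic regime are those of \cite{KS}.

Read literally, Theorems 3.1 and 3.2 of \cite{KS} are false, so we must say exactly what is proved. (All our comments refer to the arXiv version of July 2022.)
\begin{itemize}
\item The jumps of $X$ have size of order $\eps$, but the printed filter compares the increments of $X$ with $v_{nk}n^{-\rho}$. The proofs of Lemmas 4.7 and 4.12 in \cite{KS} compute as though it used the increments of $X/\eps$. We prove the theorems for this rescaled filter under the printed rate conditions. We also prove them for the printed filter, with $\eps$ restored in the condition on small jumps.
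\item Identifiability has to hold on the range of $x_t$, and not merely in a neighbourhood of it.
\item The printed covariance relies on the information identity for the jump density, which the printed assumptions do not imply. We find the limit law without this identity, and show that it is the printed one exactly when the identity holds. It does hold for all five families treated in \cite{KS}.
\end{itemize}

Section \ref{sec:ass} lists the assumptions and Section \ref{sec:main} states the theorems, which are proved in Section \ref{sec:proofs}. Section \ref{sec:ex} discusses the standard jump densities and gives the three counterexamples. The Appendix contains a calculus lemma that is needed only if derivatives are not taken to be continuous.

\section{Assumptions and notations}\label{sec:ass}

\begin{notation}\leavevmode
\begin{enumerate}[label=(N\arabic*)]
\item $I_{x_0}=\{x_t:0\le t\le1\}$, and $K$ is a compact interval containing $I_{x_0}$ in its interior. The assumptions below are required for some such $K$, and they persist when $K$ is made smaller.
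\item A dot denotes the derivative of a function in its own parameter. We write $a_0=a(\cdot,\mu_0)$ and $\dot a_0=\dot a(\cdot,\mu_0)$, and likewise for $b$ and $c$. The variable $V$ has density $f_{\alpha_0}$. Matrices carry the operator norm.
\item $\cL$ is the Banach algebra of Lipschitz functions on $K$, with norm $\|h\|=\sup|h|+\Lip(h)$. The norm of a linear functional on $\cL$ is $\|\cdot\|_*$. Vector and matrix valued functions are treated entry by entry.
\end{enumerate}
\end{notation}

\begin{assumption}[Coefficients]\label{A1}
The functions $a_0,b_0,c_0$ are Lipschitz on $\R$. For $x\in K$, the functions $a,b,c$ are continuous in the parameter on $\Theta$ and differentiable in its interior. The derivatives $\dot a,\dot b,\dot c$ are Lipschitz in $x\in K$, uniformly in the parameter. On $I_{x_0}\times\Theta$ we have $b\ne0$ and $0<c_1\le c\le c_2$.
\end{assumption}

For $h=a,b,c$, the mean value theorem applied to $\theta\mapsto h(x,\theta)-h(x',\theta)$ gives
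\begin{equation}\label{eq:lip}
 \|h(\cdot,\theta)-h(\cdot,\theta')\|\le|h(x_0,\theta)-h(x_0,\theta')|+C|\theta-\theta'| .
\end{equation}
Hence $a,b,c$ are continuous maps from $\Theta$ to $\cL$. We take $K$ so small that $b\neq0$ and $c_1/2\le c\le2c_2$ on $K\times\Theta$. Then $1/b$ and $1/c$ are continuous maps into $\cL$ as well.

\begin{assumption}[Jump sizes]\label{A2}
With $S=\R$ or $S=(0,\infty)$, each density $f_\alpha$, $\alpha\in\bar\Theta_3$, is positive and continuous on $S$ and vanishes elsewhere. Moreover $E|V|<\infty$.
\end{assumption}

\begin{notation}\leavevmode
\begin{enumerate}[label=(N\arabic*),start=4]
\item For $x\in K$ and $y,z\in S$, put
\[
 \psi(x,y,\alpha)=\log\Big\{\frac1{c(x,\alpha)}f_\alpha\Big(\frac y{c(x,\alpha)}\Big)\Big\},\qquad
 g_\alpha(x,z)=\psi(x,c_0(x)z,\alpha),\qquad s=\dot g_{\alpha_0}.
\]
\item A function $\phi(x,y,\alpha)$ on $K\times S\times\Theta_3$ is called \emph{tame} if it is differentiable in $y$ and, whenever $0<u_1<u_2$, there is a Borel function $B$ such that
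\[
 \sup_{u\in[u_1,u_2],\ \alpha\in\Theta_3}|\partial_y\phi(x,uz,\alpha)|\le B(x,z),\qquad \sup_{x\in K}EB(x,V)<\infty .
\]
\end{enumerate}
\end{notation}

\begin{assumption}[Log-density]\label{A3}
The function $\psi$ is tame, continuous in $\alpha\in\bar\Theta_3$ and differentiable in $\alpha\in\Theta_3$. There is a function $M$ with $EM(V)<\infty$ such that $|g_\alpha(x,z)|+|\dot g_\alpha(x,z)|\le M(z)$ for $x\in K$ and $\alpha\in\Theta_3$.
\end{assumption}

\begin{assumption}[Identifiability]\label{A4}
For $(\mu,\sigma,\alpha)\in\Theta$, the equality $a(\cdot,\mu)=a_0$ on $I_{x_0}$ implies $\mu=\mu_0$, the equality $b(\cdot,\sigma)=b_0$ on $I_{x_0}$ implies $\sigma=\sigma_0$, and the equality $\psi(\cdot,\cdot,\alpha)=\psi(\cdot,\cdot,\alpha_0)$ on $I_{x_0}\times S$ implies $\alpha=\alpha_0$.
\end{assumption}

\begin{assumption}[Second derivatives]\label{A5}
For $x\in K$, the functions $a,b,c,\psi$ are twice differentiable in the parameter in the interior of $\Theta$. The derivatives $\ddot a,\ddot b,\ddot c$ are Lipschitz in $x\in K$, uniformly in the parameter. The function $\dot\psi$ is tame, $|\ddot g_\alpha(x,z)|\le M(z)$, and $x\mapsto E|s(x,V)|^2$ is finite and continuous at each point of $I_{x_0}$.
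\end{assumption}

Under Assumption \ref{A5}, inequality \eqref{eq:lip} also holds for $h=\dot a,\dot b,\dot c$ in the interior of $\Theta$. In this case we take $K$ so small that $E|s(x,V)|^2$ is bounded on $K$.

\begin{remark}\label{rem:compare}
These regularity conditions follow from those of \cite{KS}. Write KS$j$ for Assumption 2.$j$ there. Assumption \ref{A1} follows from KS2 and KS6--KS8, and Assumption \ref{A2} from KS3 and KS4. Apart from tameness, Assumption \ref{A3} is part of KS10, and Assumption \ref{A5} is part of KS11 and KS12. (We read their proviso ``$\psi\neq0$'' as $y\in S$.)

Tameness of $\phi=\psi$ comes from KS9, and that of $\phi=\dot\psi$ from KS12. If $S=\R$, these conditions bound $|\partial_y\phi|$ by a polynomial in $|y|$, and $V$ has all moments by KS3. If $S=(0,\infty)$, their parts (ii.a) allow the choice
\[
 B(x,z)=C+\sup_\alpha|\partial_y\phi(x,u_1z,\alpha)|+\sup_\alpha|\partial_y\phi(x,u_2z,\alpha)|,
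\]
and their parts (ii.c) make $EB(x,V)$ finite and continuous on $K$. Parts (ii.b) are not needed. Finally, Assumption \ref{A4} is KS1 with $I_{x_0}$ in place of a neighbourhood of $I_{x_0}$.
\end{remark}

\section{Main results}\label{sec:main}

Write $\Delta_kY=Y_{t_k}-Y_{t_{k-1}}$ for any process $Y$. Let $r>0$, and let $v_{nk}$ be arbitrary random variables with values in a fixed interval $[v_1,v_2]\subset(0,\infty)$. The $k$th interval is declared to contain a jump on the event
\[
 D_k=\{|\Delta_kX|>\eps rv_{nk}\}\quad\text{if }S=\R,\qquad D_k=\{\Delta_kX>\eps rv_{nk}\}\quad\text{if }S=(0,\infty).
\]
The estimator $\hat\theta=(\hat\mu,\hat\sigma,\hat\alpha)$ is any measurable maximizer over $\Theta$ of $\Psi^{(1)}(\mu,\sigma)+\Psi^{(2)}(\alpha)$, where
\begin{align*}
 \Psi^{(1)}(\mu,\sigma)&=-\frac1{2n}\sum_{k=1}^n\Big\{\frac{n\,(\Delta_kX-a(X_{t_{k-1}},\mu)/n)^2}{\eps^2\,b(X_{t_{k-1}},\sigma)^2}+\log b(X_{t_{k-1}},\sigma)^2\Big\}1_{D_k^c},\\
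 \Psi^{(2)}(\alpha)&=\frac1\lambda\sum_{k=1}^n\psi\Big(X_{t_{k-1}},\frac{\Delta_kX}\eps,\alpha\Big)1_{D_k}.
\end{align*}
The contrast is defined and continuous on $\Theta$ when $X$ stays in $K$. This event has probability tending to one, so the definition of $\hat\theta$ outside it does not matter.

Limits are taken along any sequence of values of $(n,\eps,\lambda,r)$ such that
\begin{gather}
 n\to\infty,\quad \eps\to0,\quad\lambda\to\infty,\quad\eps\lambda\to0,\quad\lambda^2/n\to0,\quad \beta:=(\eps\sqrt n)^{-1}=O(1),\label{eq:rates}\\
 r\ge n^{-\rho}\ \text{ for a fixed }\rho\in(0,1/2),\qquad \lambda P(|V|\le\kappa r)\to0,\quad\text{where }\kappa=4v_2/c_1.\label{eq:thr}
\end{gather}

\begin{theorem}\label{thm:cons}
Under Assumptions \ref{A1}--\ref{A4}, \eqref{eq:rates} and \eqref{eq:thr}, we have $\hat\theta\pto\theta_0$.
\end{theorem}

Let $I_{\theta_0}=\diag(I_1,I_2,I_3)$ and $H$ be given by
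\begin{align*}
 I_1&=\int_0^1\frac{\dot a_0\dot a_0^\top}{b_0^2}(x_t)\,dt, & I_2&=2\int_0^1\frac{\dot b_0\dot b_0^\top}{b_0^2}(x_t)\,dt,\\
 I_3&=\int_0^1E[ss^\top(x_t,V)]\,dt, & H&=-\int_0^1E[\ddot g_{\alpha_0}(x_t,V)]\,dt .
\end{align*}

\begin{theorem}\label{thm:an}
Suppose in addition that Assumption \ref{A5} holds and that $I_{\theta_0}$ is positive definite. Then $H$ is positive definite, and
\[
 \begin{pmatrix}\eps^{-1}(\hat\mu-\mu_0)\\ \sqrt n\,(\hat\sigma-\sigma_0)\\ \sqrt\lambda\,(\hat\alpha-\alpha_0)\end{pmatrix}
 \dto\mathcal N\big(0,\diag(I_1^{-1},\,I_2^{-1},\,H^{-1}I_3H^{-1})\big).
\]
The limit is $\mathcal N(0,I_{\theta_0}^{-1})$ if and only if the information identity $H=I_3$ holds, that is,
\begin{equation}\label{eq:bartlett}
 \int_0^1\!\!\int_S(\partial_\alpha^2e^{\psi})(x_t,y,\alpha_0)\,dy\,dt=0 .
\end{equation}
\end{theorem}

\begin{remark}
For $r=n^{-\rho}$, conditions \eqref{eq:rates} and \eqref{eq:thr} are the rate conditions of \cite{KS}, and the threshold is $\eps v_{nk}n^{-\rho}$. The choice $r=\eps^{-1}n^{-\rho}$ gives the threshold printed there. For $S=(0,\infty)$, \cite{KS} also requires $\rho<1/(4q)$, where $y^{-q}$ bounds the growth of $\partial_y\psi$ and $\partial_y\dot\psi$ at zero. We need no such restriction. Identity \eqref{eq:bartlett} is used tacitly in \cite{KS} when the limit of the Hessian is computed. Without it the covariance has the familiar sandwich form of M-estimation \cite[Section 5.3]{vdV}.
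\end{remark}

\section{Proofs}\label{sec:proofs}

The hypotheses of Theorem \ref{thm:cons} are in force throughout. The filtration $(\cF_t)$ is the usual one generated by $W$ and $Z$, and constants $C$ do not depend on $n,\eps,\lambda,r$ or $k$.

We begin with a standard localization. Let $\pi$ be the nearest point projection of $\R$ onto $K$, and replace $x$ by $\pi(x)$ in $a$, $b$ and $c$. This makes the coefficients bounded and leaves $x_t$ unchanged. By Lemma \ref{lem:est}(a), the solution of the new equation stays in the interior of $K$ with probability tending to one. On that event it equals the original solution, by pathwise uniqueness, and the two contrasts agree. We may therefore work with the new equation.

\subsection{Inequalities}

Let $Y_t=\eps^{-1}\int_0^ta_0(X_u)\,du+\int_0^tb_0(X_u)\,dW_u$ be the continuous part of $(X_t-x_0)/\eps$. Put
\begin{gather*}
 \bar X_k=\pi(X_{t_{k-1}}),\qquad \zeta=\max_k\sup_{t_{k-1}\le t\le t_k}|\bar X_k-x_t|,\qquad
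 \omega_k=\sup_{t_{k-1}\le t\le t_k}|Y_t-Y_{t_{k-1}}|,\qquad\omega=\max_k\omega_k,\\
 \chi_k=1_{\{\Delta_kN=0\}},\qquad \xi_k=\sqrt n\,\Delta_kW,\qquad
 e_k=\frac{\sqrt n\,(\Delta_kX-a_0(\bar X_k)/n)}{\eps\, b_0(\bar X_k)} .
\end{gather*}

\begin{lemma}\label{lem:est}\leavevmode
\begin{enumerate}[label={\rm(\alph*)}]
\item $\sup_{t\le1}|X_t-x_t|\pto0$ and $\zeta\pto0$.
\item $\omega=o_p(n^{-\gamma})$ for every $\gamma<1/2$.
\item $E[\chi_k(e_k-\xi_k)^2]\le C\eps^2/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Gronwall's inequality, applied path by path, gives
\[
 \sup_{t\le1}|X_t-x_t|\le C\eps\Big(\sup_{t\le1}\Big|\int_0^tb_0(X_u)\,dW_u\Big|+\sum_{i\le N_1}|V_i|\Big).
\]
The right side has mean at most $C\eps(1+\lambda)\to0$. Also $\zeta\le\sup_t|X_t-x_t|+C/n$.

(b) Since $1/(\eps n)=\beta/\sqrt n$, the Burkholder--Davis--Gundy inequality gives $E\omega_k^p\le C_pn^{-p/2}$ for all $p\ge2$. Hence $E(n^\gamma\omega)^p\le C_pn^{1-p(1/2-\gamma)}$, which tends to zero for large $p$.

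(c) Let $\tau$ be the smaller of $t_k$ and the first jump time after $t_{k-1}$. On $\{\chi_k=1\}$,
\[
 \frac{b_0(\bar X_k)}{\sqrt n}(e_k-\xi_k)=\frac1\eps\int_{t_{k-1}}^\tau\{a_0(X_t)-a_0(X_{t_{k-1}})\}\,dt+\int_{t_{k-1}}^\tau\{b_0(X_t)-b_0(X_{t_{k-1}})\}\,dW_t .
\]
For $t_{k-1}\le t<\tau$ we have $|X_t-X_{t_{k-1}}|\le\eps\omega_k$. So the right side has $L^2$ norm at most $C(n^{-1}+\eps n^{-1/2})(E\omega_k^2)^{1/2}\le C(\beta+1)\eps/n$.
\end{proof}

\begin{lemma}\label{lem:filter}
With probability tending to one, the following statements hold for all $k$ at once. The interval $(t_{k-1},t_k]$ contains at most one jump time, and $1_{D_k}=1-\chi_k$. If it contains $T_i$, then
\begin{equation}\label{eq:jump}
 \Big|\frac{\Delta_kX}\eps-c_0(\bar X_k)V_i\Big|\le2\omega,\qquad \frac{\Delta_kX}{\eps V_i}\in\Big[\frac{c_1}4,\,3c_2\Big].
\end{equation}
\end{lemma}

\begin{proof}
Discard the four events
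\[
 \Big\{\max_k\Delta_kN\ge2\Big\},\quad\Big\{\min_{i\le N_1}|V_i|\le\kappa r\Big\},\quad
 \Big\{\eps\Lip(c_0)\sum_{i\le N_1}|V_i|>1\Big\},\quad\{2\omega>v_1r\}.
\]
The first three have probabilities at most $\lambda^2/n$, $\lambda P(|V|\le\kappa r)$ and $C\eps\lambda$. The probability of the fourth tends to zero by Lemma \ref{lem:est}(b).

If the $k$th interval has no jump, then $|\Delta_kX|\le\eps\omega<\eps rv_1$, so $D_k$ does not occur. If it contains $T_i$, then $\Delta_kX/\eps=\Delta_kY+c_0(X_{T_i-})V_i$ and $|X_{T_i-}-X_{t_{k-1}}|\le\eps\omega$. Therefore
\[
 |\Delta_kX/\eps-c_0(\bar X_k)V_i|\le\omega+\Lip(c_0)\,\eps\omega|V_i|\le2\omega\le v_2r<c_1|V_i|/4 .
\]
As $c_1/2\le c_0\le2c_2$, this proves \eqref{eq:jump}. In particular $\Delta_kX$ has the sign of $V_i$ and $|\Delta_kX|\ge\eps c_1|V_i|/4>\eps rv_2$, so $D_k$ occurs.
\end{proof}

The next lemma concerns only the family of densities. For a function $h(x,z)$, write $\bar Q(h)=\int_0^1Eh(x_t,V)\,dt$. Note that $g_\alpha(x,z)$ is continuous in $x$ and $M(z)$-Lipschitz in $\alpha$. It is thus continuous on $K\times\bar\Theta_3$ for almost every $z$.

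\begin{lemma}\label{lem:kl}
The function $\alpha\mapsto\bar Q(g_\alpha)$ is continuous on $\bar\Theta_3$, and $\alpha_0$ is its only maximizer. Under Assumption \ref{A5}, $Es(x,V)=0$ for all $x\in K$, and $H-I_3$ is nonnegative definite.
\end{lemma}

\begin{proof}
By dominated convergence, $Eg_\alpha(x,V)$ is continuous in $(x,\alpha)$. Fix $x$ and put $\ell_\alpha=g_\alpha(x,V)-g_{\alpha_0}(x,V)$. This is the log-likelihood ratio of two densities that are positive exactly on $S$, so $Ee^{\ell_\alpha}=1$ and
\begin{equation}\label{eq:kl}
 -E\ell_\alpha=E[e^{\ell_\alpha}-1-\ell_\alpha]\ge0 .
\end{equation}
Equality forces $\psi(x,\cdot,\alpha)=\psi(x,\cdot,\alpha_0)$. The first claim now follows from Assumption \ref{A4}.

By \eqref{eq:kl}, the gradient of $E\ell_\alpha$ vanishes at $\alpha_0$, and it equals $Es(x,V)$ since $|\dot g_\alpha|\le M$. Next take $\alpha=\alpha_0+uw$ in \eqref{eq:kl}, divide by $u^2/2$ and let $u\to0$. On the left we use dominated convergence, with $|\ell_\alpha-uw^\top s(x,V)|\le M(V)u^2|w|^2/2$. On the right we use Fatou's lemma. The result is $-w^\top E[\ddot g_{\alpha_0}(x,V)]w\ge E(w^\top s(x,V))^2$. Put $x=x_t$ and integrate.
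\end{proof}

\subsection{Limit theorems}

Let $p_1(u)=u$ and $p_2(u)=u^2-1$. For $h\in\cL$ define
\[
 \bar L(h)=\int_0^1h(x_t)\,dt,\qquad L_0(h)=\frac1n\sum_{k=1}^n\chi_kh(\bar X_k),\qquad
 L_j(h)=\frac1{\sqrt n}\sum_{k=1}^n\chi_kh(\bar X_k)p_j(e_k)\quad(j=1,2).
\]

\begin{lemma}\label{lem:L}
Let $j=1$ or $2$.
\begin{enumerate}[label={\rm(\alph*)}]
\item $\|L_0-\bar L\|_*\pto0$ and $\|L_j\|_*=O_p(1)$.
\item For each fixed $h\in\cL$, $L_j(h)=n^{-1/2}\sum_kh(x_{t_{k-1}})p_j(\xi_k)+o_p(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
First, $\|L_0-\bar L\|_*\le\zeta+N_1/n\pto0$. By Lemma \ref{lem:est}(c) and the Cauchy--Schwarz inequality, $E[\chi_k|p_j(e_k)-p_j(\xi_k)|]\le C\eps/\sqrt n$. Up to a functional of norm $O_p(\eps)$, therefore, $L_j(h)$ equals $\sum_kh(\bar X_k)m_k$, where $m_k=n^{-1/2}\chi_kp_j(\xi_k)$. The variable $m_k$ is centred, $\cF_{t_k}$-measurable and independent of $\cF_{t_{k-1}}$. So, for bounded $\cF_{t_{k-1}}$-measurable $\eta_k$,
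\begin{equation}\label{eq:orth}
 E\Big(\sum_k\eta_km_k\Big)^2\le\frac2n\sum_kE\eta_k^2 .
\end{equation}

Put $F(u)=\sum_k1_{\{\bar X_k\ge u\}}m_k$ and $u_0=\min K$. Since $h(x)=h(u_0)+\int_Kh'(u)1_{\{x\ge u\}}\,du$ on $K$,
\[
 \Big|\sum_kh(\bar X_k)m_k\Big|=\Big|h(u_0)F(u_0)+\int_Kh'(u)F(u)\,du\Big|\le\|h\|\Big(|F(u_0)|+\int_K|F(u)|\,du\Big).
\]
By \eqref{eq:orth}, $E|F(u)|\le\sqrt2$ for every $u$. This proves (a).

By \eqref{eq:orth} again, replacing $h(\bar X_k)$ by $h(x_{t_{k-1}})$ causes a mean square error of at most $2\|h\|^2E\zeta^2$. This tends to zero, because $\zeta$ is bounded and $\zeta\pto0$. Deleting the factors $\chi_k$ afterwards causes a mean square error of at most $2\|h\|^2\lambda/n$. This proves (b).
\end{proof}

For the jumps we use
\[
 Q(h)=\frac1\lambda\sum_{i\le N_1}h(\bar X_{\lceil nT_i\rceil},V_i),\qquad Q^\circ(h)=\frac1\lambda\sum_{i\le N_1}h(x_{T_i},V_i),
\]
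and three textbook facts.
\begin{enumerate}[label=(F\arabic*)]
\item The points $(T_i,V_i)$, $i\le N_1$, form a Poisson random measure with intensity $\lambda\nu$, where $\nu=dt\,f_{\alpha_0}(z)\,dz$ on $[0,1]\times S$. Given $N_1$ they are, up to order, an i.i.d.\ sample from $\nu$. For predictable $U(t,z)\ge0$ we have $E\sum_iU(T_i,V_i)=\lambda E\int U\,d\nu$. For predictable square integrable $U$ with $\int U(t,z)f_{\alpha_0}(z)\,dz=0$ for all $t$, we have $E|\sum_iU(T_i,V_i)|^2=\lambda E\int|U|^2d\nu$. See \cite[Sections I.8 and II.3]{IW}.
\item If a family of measurable functions has an integrable envelope and depends continuously on an index in a compact metric space, then the law of large numbers for i.i.d.\ samples holds uniformly in the index \cite[Example 19.8]{vdV}.
\item Almost sure convergence, together with convergence of the second moments to the finite second moment of the limit, implies convergence in $L^2$ \cite[Proposition 2.29]{vdV}.
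\end{enumerate}

\begin{lemma}\label{lem:Q}\leavevmode
\begin{enumerate}[label={\rm(\alph*)}]
\item Let $\alpha$ range over a compact set. If the measurable functions $h_\alpha(x,z)$ are continuous in $(x,\alpha)$ for almost every $z$ and bounded by $CM(z)$, then $\sup_\alpha|Q(h_\alpha)-\bar Q(h_\alpha)|\pto0$.
\item $\sup_{\alpha\in\bar\Theta_3}|\Psi^{(2)}(\alpha)-Q(g_\alpha)|=o_p(\lambda^{-1/2})$. Under Assumption \ref{A5}, also $\sup_{\alpha\in\Theta_3}|\dot\Psi^{(2)}(\alpha)-Q(\dot g_\alpha)|=o_p(\lambda^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $Q^\circ$ in place of $Q$, the claim follows from (F1), (F2) and $N_1/\lambda\pto1$. Let $w_\delta(z)$ be the supremum of $|h_\alpha(x,z)-h_\alpha(x',z)|$ over all $\alpha$ and all $x,x'\in K$ with $|x-x'|\le\delta$. On $\{\zeta\le\delta\}$,
\[
 \sup_\alpha|Q(h_\alpha)-Q^\circ(h_\alpha)|\le\frac1\lambda\sum_{i\le N_1}w_\delta(V_i).
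\]
The right side has mean $Ew_\delta(V)$, which tends to zero with $\delta$ by dominated convergence.

(b) Work on the event of Lemma \ref{lem:filter}. If $T_i\in(t_{k-1},t_k]$, every point between $\Delta_kX/\eps$ and $c_0(\bar X_k)V_i$ has the form $uV_i$ with $u\in[c_1/4,3c_2]$. Let $B$ be the bound in (N5) for this interval and for $\phi=\psi$ or $\dot\psi$. By the mean value theorem and \eqref{eq:jump}, the supremum over $\Theta_3$ is at most $2\omega Q(B)$. For $\psi$ this extends to $\bar\Theta_3$ by continuity. Finally $EQ(B)\le\sup_xEB(x,V)$ by (F1), while $\omega=o_p(n^{-1/4})$ and $\lambda=o(\sqrt n)$.
\end{proof}

Under Assumption \ref{A5} we shall use Taylor's formula in the following form. For $\alpha$ in a closed ball $\Theta_3'\subset\Theta_3$ centred at $\alpha_0$,
\begin{equation}\label{eq:taylor}
\begin{gathered}
 \dot g_\alpha=s+G_\alpha(\alpha-\alpha_0),\qquad G_{\alpha_0}=\ddot g_{\alpha_0},\qquad|G_\alpha(x,z)|\le3M(z),\\
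 \text{where $s(x,z)$ and $G_\alpha(x,z)$ are continuous in $(x,\alpha)$ for almost every $z$.}
\end{gathered}
\end{equation}
If $\dot\psi$ and $\ddot\psi$ are continuous, take $G_\alpha=\int_0^1\ddot g_{\alpha_0+u(\alpha-\alpha_0)}\,du$. Lemma \ref{lem:app} shows that \eqref{eq:taylor} holds without this continuity.

\begin{lemma}\label{lem:clt}
Under Assumption \ref{A5},
\[
 (\Lambda_1,\Lambda_2,\Lambda_3):=\big(L_1(\dot a_0/b_0),\ L_2(\dot b_0/b_0),\ \sqrt\lambda\,Q(s)\big)\dto\mathcal N(0,I_{\theta_0}).
\]
\end{lemma}

\begin{proof}
The function $d(x,t)=E|s(x,V)-s(x_t,V)|^2$ is bounded on $K\times[0,1]$. It tends to zero as $x\to x_t$, by \eqref{eq:taylor}, Assumption \ref{A5} and (F3). Since $Es(x,V)=0$, the isometry in (F1) and bounded convergence give
\[
 \lambda E|Q(s)-Q^\circ(s)|^2=\int_0^1E\,d(\bar X_{\lceil nt\rceil},t)\,dt\longrightarrow0 .
\]
So $\Lambda_3$ may be replaced by $\sqrt\lambda\,Q^\circ(s)$, a function of $Z$ alone. Given $N_1$, this is $\lambda^{-1/2}$ times a sum of $N_1$ i.i.d.\ centred vectors with a fixed law and covariance $I_3$. As $N_1/\lambda\pto1$, it converges in law to $\mathcal N(0,I_3)$.

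By Lemma \ref{lem:L}(b), $(\Lambda_1,\Lambda_2)$ may be replaced by a function of $W$ alone, namely a normalized sum of the i.i.d.\ pairs $(\xi_k,\xi_k^2-1)$ with bounded deterministic weights. These pairs have covariance $\diag(1,2)$, so Lyapunov's theorem gives the limit $\mathcal N(0,\diag(I_1,I_2))$. The convergence is joint because $W$ and $Z$ are independent.
\end{proof}

\subsection{Proof of main results}

We work on the event of Lemma \ref{lem:filter}, where $1_{D_k^c}=\chi_k$. Write $A=a(\cdot,\mu)-a_0$ and $b=b(\cdot,\sigma)$. The expression in braces in $\Psi^{(1)}$ is $(b_0e_k-\beta A)^2/b^2+\log b^2$, evaluated at $\bar X_k$. Expanding the square and using $\beta\eps=n^{-1/2}$, we obtain the exact identity
\begin{equation}\label{eq:key}
\begin{aligned}
 -2\Psi^{(1)}(\mu,\sigma)&=L_0\Big(\frac{b_0^2}{b^2}+\log b^2\Big)+\frac1{\sqrt n}L_2\Big(\frac{b_0^2}{b^2}\Big)+\beta^2R(\mu,\sigma),\\
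 R(\mu,\sigma)&=L_0\Big(\frac{A^2}{b^2}\Big)-2\eps L_1\Big(\frac{Ab_0}{b^2}\Big).
\end{aligned}
\end{equation}
By \eqref{eq:lip}, the arguments of $L_0,L_1,L_2$ are bounded in $\cL$, uniformly over $\Theta$. From now on $A$, $b$ and their derivatives are evaluated at $\hat\theta$.

\subsubsection{Proof of Theorem \ref{thm:cons}}

Maximality gives $R(\hat\mu,\hat\sigma)\le R(\mu_0,\hat\sigma)=0$. By Lemma \ref{lem:L}(a), this yields $L_0(A^2/b^2)=O_p(\eps)$. Hence $R(\hat\mu,\hat\sigma)=O_p(\eps)$ and $\bar L(A^2)\pto0$. As a function of $\mu$, $\bar L(A^2)$ is continuous on the compact set $\bar\Theta_1$ and vanishes only at $\mu_0$. Thus $\hat\mu\pto\mu_0$.

Next insert \eqref{eq:key} into $\Psi^{(1)}(\hat\mu,\hat\sigma)\ge\Psi^{(1)}(\mu_0,\sigma_0)$. Since $\beta$ is bounded, Lemma \ref{lem:L}(a) gives
\[
 \bar L\Big(\frac{b_0^2}{b^2}-1-\log\frac{b_0^2}{b^2}\Big)\le o_p(1).
\]
As a function of $\sigma$, the left side is continuous and nonnegative, and it vanishes only if $b^2=b_0^2$ on $I_{x_0}$. The function $b(x,\cdot)$ has constant sign on the connected set $\bar\Theta_2$, so this happens only at $\sigma_0$. Thus $\hat\sigma\pto\sigma_0$.

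Finally, $\Psi^{(2)}(\alpha)\pto\bar Q(g_\alpha)$ uniformly on $\bar\Theta_3$ by Lemma \ref{lem:Q}. By Lemma \ref{lem:kl} and compactness, $\hat\alpha\pto\alpha_0$. \qed

\subsubsection{Proof of Theorem \ref{thm:an}}

With probability tending to one, $\hat\theta$ is an interior point and the gradient of the contrast vanishes there. If $\theta\mapsto h_\theta\in\cL$ is continuous at $\theta_0$, then consistency and Lemma \ref{lem:L}(a) give
\begin{equation}\label{eq:plug}
 L_0(h_{\hat\theta})=\bar L(h_{\theta_0})+o_p(1),\qquad L_j(h_{\hat\theta})=L_j(h_{\theta_0})+o_p(1)\quad(j=1,2).
\end{equation}
Write $A=\tilde a^\top(\hat\mu-\mu_0)$ and $b-b_0=\tilde b^\top(\hat\sigma-\sigma_0)$, where $\tilde a$ and $\tilde b$ are the averages of $\dot a$ and $\dot b$ over the segment from $\theta_0$ to $\hat\theta$. By \eqref{eq:lip} for $\dot a$ and $\dot b$, we may apply \eqref{eq:plug} to products of $\dot a,\tilde a,\dot b,\tilde b,b,b_0$ and $1/b$.

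\emph{Drift.} The equation $\partial_\mu R=0$ reads
\[
 L_0\Big(\frac{\dot a\,\tilde a^\top}{b^2}\Big)\frac{\hat\mu-\mu_0}\eps=L_1\Big(\frac{\dot a\,b_0}{b^2}\Big).
\]
By \eqref{eq:plug},
\begin{equation}\label{eq:mu}
 (I_1+o_p(1))\,\eps^{-1}(\hat\mu-\mu_0)=\Lambda_1+o_p(1).
\end{equation}
In particular $\|A\|=O_p(\eps)$, and therefore
\[
 \partial_\sigma R(\hat\mu,\hat\sigma)=-2L_0(A^2\dot b/b^3)+4\eps L_1(Ab_0\dot b/b^3)=O_p(\eps^2).
\]

\emph{Diffusion.} Differentiating \eqref{eq:key} in $\sigma$ gives
\[
 L_0\Big(\frac{(b+b_0)\,\dot b\,\tilde b^\top}{b^3}\Big)\sqrt n\,(\hat\sigma-\sigma_0)=L_2\Big(\frac{\dot b\,b_0^2}{b^3}\Big)-\frac{\sqrt n\,\beta^2}2\,\partial_\sigma R(\hat\mu,\hat\sigma).
\]
The last term is $O_p(n^{-1/2})$, since $\beta^2\eps^2=1/n$. By \eqref{eq:plug},
\begin{equation}\label{eq:sigma}
 (I_2+o_p(1))\sqrt n\,(\hat\sigma-\sigma_0)=\Lambda_2+o_p(1).
\end{equation}

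\emph{Jumps.} By Lemma \ref{lem:Q}(b) and \eqref{eq:taylor},
\[
 0=\dot\Psi^{(2)}(\hat\alpha)=Q(s)+Q(G_{\hat\alpha})(\hat\alpha-\alpha_0)+o_p(\lambda^{-1/2}).
\]
The map $\alpha\mapsto\bar Q(G_\alpha)$ is continuous and equals $-H$ at $\alpha_0$. So $Q(G_{\hat\alpha})\pto-H$ by Lemma \ref{lem:Q}(a), and
\begin{equation}\label{eq:alpha}
 (H+o_p(1))\sqrt\lambda\,(\hat\alpha-\alpha_0)=\Lambda_3+o_p(1).
\end{equation}

The symmetric matrix $H$ is positive definite by Lemma \ref{lem:kl}. The limit law now follows from \eqref{eq:mu}--\eqref{eq:alpha} and Lemma \ref{lem:clt}.

The equality $H^{-1}I_3H^{-1}=I_3^{-1}$ says that the positive definite matrix $I_3^{-1/2}HI_3^{-1/2}$ has square equal to the identity. This is equivalent to $H=I_3$. Since $\partial_\alpha^2e^\psi=(\ddot\psi+\dot\psi\dot\psi^\top)e^\psi$, the integral in \eqref{eq:bartlett} equals $I_3-H$. \qed

\section{Examples}\label{sec:ex}

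\subsection{Standard jump size densities}

Section 5 of \cite{KS} treats the normal, gamma, inverse Gaussian, Weibull and log-normal families, with a smooth positive $c$. Each family is closed under positive scaling. Thus $e^{\psi(x,\cdot,\alpha)}$ is a member of the same family, with parameters depending smoothly on $\alpha$. The first two parameter derivatives of these densities are dominated, locally in the parameter, by Lebesgue integrable functions. We may therefore differentiate $\int_Se^\psi dy=1$ twice under the integral sign, which gives \eqref{eq:bartlett}. For these families the limit in Theorem \ref{thm:an} is $\mathcal N(0,I_{\theta_0}^{-1})$.

\begin{example}[Gamma jumps]
For the gamma family,
\[
 |\partial_y\psi|+|\partial_y\dot\psi|\le C(1+1/y),\qquad|g_\alpha|+|\dot g_\alpha|+|\ddot g_\alpha|\le C(1+z+|\log z|).
\]
So the regularity conditions on $\psi$ hold when the true shape parameter $m$ exceeds $1$. For $r=n^{-\rho}$, condition \eqref{eq:thr} becomes $\lambda n^{-\rho m}\to0$. This follows from \eqref{eq:rates} whenever $1/(2m)\le\rho<1/2$. The range allowed in \cite{KS} is $\rho<1/4$.
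\end{example}

\subsection{Counterexamples to the uncorrected statement}

The examples are variations on the model
\begin{equation}\label{eq:basic}
 a=\mu\in(-1,1),\quad b=\sigma\in(\tfrac12,2),\quad c=1,\quad f_\alpha(z)=f_0(z-\alpha),\ \ |\alpha|<\tfrac12,
\end{equation}
where $f_0$ is the standard normal density, $x_0=0$ and $\theta_0=(0,1,0)$. This model satisfies all the assumptions of \cite{KS}, and $I_{\theta_0}=\diag(1,2,1)$.

\begin{example}[Scale of the threshold]
In \eqref{eq:basic} take $\eps=n^{-1/2}$, $\lambda=n^{1/8}$, $\rho=1/4$ and $v_{nk}=1$. The rate conditions of \cite{KS} hold, since $\lambda P(|V|\le\kappa n^{-\rho})=O(n^{-1/8})$. But $X=\eps(W+Z)$, so $\max_k|\Delta_kX|=O_p(\eps\lambda)=O_p(n^{-3/8})$. With probability tending to one, no increment exceeds the printed threshold $n^{-1/4}$. Then $\Psi^{(2)}\equiv0$ and
\[
 -2\Psi^{(1)}(\mu,\sigma)=\frac{\Sigma(\mu)}{\sigma^2}+\log\sigma^2,\qquad\Sigma(\mu)=\sum_k\Big(\Delta_kW+\Delta_kZ-\frac\mu{\sqrt n}\Big)^2 .
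\]
When no two jumps share an interval, $\inf_\mu\Sigma(\mu)^{1/2}\ge(\sum_{i\le N_1}V_i^2)^{1/2}-O_p(1)$, and this tends to infinity in probability. Hence $P(\hat\sigma=2)\to1$, although $\sigma_0=1$.
\end{example}

\begin{example}[Identifiability]
Fix $\delta>0$, and change the drift in \eqref{eq:basic} to
\[
 a(x,\mu)=\mu(1-\mu)+\mu\max(x-\delta/2,0),\qquad\mu\in(-1,2).
\]
Then $I_{x_0}=\{0\}$ and $I_1=1$, and $a(\cdot,\mu)$ differs from $a_0$ on $(-\delta,\delta)$ for every $\mu\ne0$. However, $X$ stays below $\delta/2$ with probability tending to one. On that event the contrast is invariant under $\mu\mapsto1-\mu$, so it has a maximizer with $\hat\mu\ge1/2$.
\end{example}

\begin{example}[Information identity]
Change the densities in \eqref{eq:basic} to
\[
 f_\alpha(z)=(1-\alpha^2)f_0(z-\alpha)+\alpha^2f_0(z-1/\alpha)\qquad(\alpha\ne0).
\]
The mean of $f_\alpha$ is $2\alpha-\alpha^3$, so $\alpha_0=0$ is identifiable. We have
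\[
 \log f_\alpha(z)=\log\{(1-\alpha^2)f_0(z-\alpha)\}+\log(1+w),\qquad
 w=\frac{\alpha^2}{1-\alpha^2}\exp\Big\{\Big(\frac1\alpha-\alpha\Big)z-\frac1{2\alpha^2}+\frac{\alpha^2}2\Big\}.
\]
Each partial derivative of $\log(1+w)$ in $(z,\alpha)$ of positive order is bounded by $\min(1,w)$ times a polynomial in $|z|$ and $1/|\alpha|$. If $|z|\le1/(4|\alpha|)$, then $w\le e^{-1/(4\alpha^2)}$. Otherwise $1/|\alpha|<4|z|$. It follows that $\log(1+w)$ extends smoothly to $\alpha=0$, where it vanishes with all its derivatives. It also follows that $\log f_\alpha(z)$ and all its derivatives grow at most polynomially in $z$, uniformly in $\alpha$.

All the assumptions of \cite{KS} therefore hold. Yet $s(x,z)=z$ and $\ddot g_0=-3$, so $I_3=1$ and $H=3$. With a threshold satisfying \eqref{eq:thr}, Theorem \ref{thm:an} gives $\sqrt\lambda\,\hat\alpha\dto\mathcal N(0,1/9)$, whereas $I_3^{-1}=1$.
\end{example}

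\appendix
\section{Appendix}

The assumptions of \cite{KS} do not state that $\dot\psi$ and $\ddot\psi$ are continuous. The continuity that we used is nevertheless automatic, because $x$ enters $\psi$ only through a scale factor.

\begin{lemma}\label{lem:app}
Assumptions \ref{A1}--\ref{A3} and \ref{A5} imply \eqref{eq:taylor}.
\end{lemma}

\begin{proof}
Write $w=\alpha-\alpha_0$, and set $G_{\alpha_0}=\ddot g_{\alpha_0}$ and
\[
 G_\alpha=\ddot g_{\alpha_0}+(\dot g_\alpha-s-\ddot g_{\alpha_0}w)\,w^\top/|w|^2\qquad(w\ne0).
\]
Then $\dot g_\alpha=s+G_\alpha w$, $|G_\alpha|\le3M$, and $G_\alpha(x,z)$ is continuous in $\alpha$. Fix $z\in S\setminus\{0\}$, and for $x,x'\in K$ put $\delta(\alpha)=\dot g_\alpha(x',z)-\dot g_\alpha(x,z)$. It suffices to show that, for $\alpha\in\Theta_3'$,
\begin{equation}\label{eq:goal}
 \delta(\alpha_0)=O(|x-x'|),\qquad\delta(\alpha)-\delta(\alpha_0)=O(|x-x'|\,|w|),
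\end{equation}
with constants that may depend on $z$ but not on $x,x',\alpha$. Indeed, \eqref{eq:goal} makes $s$, $\ddot g_{\alpha_0}$ and $G_\alpha$ Lipschitz in $x$, uniformly in $\alpha$.

Let $J\subset S\setminus\{0\}$ be a nondegenerate compact interval. In (N5), choose $[u_1,u_2]$ to contain all ratios of points of $J$, and integrate the bound against $f_{\alpha_0}$ over $J$. This shows that $\partial_y\psi$ and $\partial_y\dot\psi$ are bounded on $K\times J\times\Theta_3$. By the mean value theorem, the mixed second difference of $\psi$ in $(y,\alpha)$ is $O(|\Delta y|\,|\Delta\alpha|)$ there. Hence $\psi$ is jointly differentiable in $(y,\alpha)$ for $y\neq0$, and $\partial_y\psi$ is Lipschitz in $\alpha$, uniformly on $K\times J$.

Put $y=c_0(x')z$, $\varrho(\alpha)=c(x,\alpha)/c(x',\alpha)$ and $\gamma(\alpha)=\dot\varrho(\alpha)/\varrho(\alpha)=(\dot c/c)(x,\alpha)-(\dot c/c)(x',\alpha)$. The points $y$ and $\varrho(\alpha)y$ lie in an interval $J$ as above that depends only on $z$, and $\varrho(\alpha_0)y=c_0(x)z$. By the definition of $\psi$, for all $\eta\in S$,
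\[
 \psi(x',\eta,\alpha)=\psi(x,\varrho(\alpha)\eta,\alpha)+\log\varrho(\alpha).
\]
Differentiating this identity in $\alpha$ and in $\eta$ at $\eta=y$, we find
\begin{equation}\label{eq:delta}
 \delta(\alpha)=\big\{\dot\psi(x,\varrho(\alpha)y,\alpha)-\dot\psi(x,\varrho(\alpha_0)y,\alpha)\big\}+\gamma(\alpha)\big\{1+y\,\partial_y\psi(x',y,\alpha)\big\}.
\end{equation}
By \eqref{eq:lip} for $c$ and $\dot c$, and their differentiability at $\alpha_0$, we have $\|(\dot c/c)(\cdot,\alpha)-(\dot c/c)(\cdot,\alpha_0)\|=O(|w|)$. Hence $\gamma(\alpha)=O(|x-x'|)$, and both $\gamma(\alpha)-\gamma(\alpha_0)$ and $\varrho(\alpha)-\varrho(\alpha_0)$ are $O(|x-x'|\,|w|)$. The first expression in braces in \eqref{eq:delta} is therefore $O(|x-x'|\,|w|)$. The second is bounded and Lipschitz in $\alpha$. This proves \eqref{eq:goal}.
\end{proof}

\end{document}
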